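# Forwarding to Every Better Neighbor: GODDeS as Printed Converges Generically, but Can Take Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the printed form of the GODDeS routing algorithm (Chattopadhyay, 2010), a node forwards to every neighbor whose measure exceeds its own, and recomputes its measure by averaging over those links. The comparison ignores link quality, so the update is neither continuous nor monotone, and the published convergence argument does not cover it. We ask whether this iteration settles, how fast, and where.

For almost all drop probabilities it converges from every initial state, under synchronous updates and, almost surely, under random asynchronous updates. Convergence can nevertheless be very slow. There is an absolute constant $m$ such that, for every fixed $\theta\le m^{-2}$, there are symmetric $N$-node networks of maximum degree $m$ in which one link switches $2^{\Omega(N)}$ times during the synchronous run from zero. For nondegenerate networks with polynomial-length rational data we prove a matching upper bound, up to the constant in the exponent. Predicting the eventual delivery probability of the synchronous run is PSPACE-hard, although some stable routing can always be found greedily. The lower bounds use exact arithmetic and very lossy links, and they do not apply to the variant whose comparison includes link quality.

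## I. Introduction & Motivation

A simple way to obtain loop-free multi-path routes is to give each node a score and let it forward to all neighbors with a better score. If the score is to describe the traffic that the node really sends, it should be an average over those neighbors. The scores then determine the routes, and the routes determine the scores. GODDeS [1] iterates this loop. Its score, called the measure, is a probability of reaching the sink, discounted at a rate $\theta$.

Two different forwarding tests appear in [1]. The pseudo-code, the stated forwarding rule and the node data table compare a node with its *neighbor*. The convergence proof compares it with a *virtual node*, whose measure already includes the loss on the link. The second test gives a contraction, and its convergence is routine. Under the first, a neighbor behind a bad link lowers a node's measure by overtaking it. This paper studies the first test, which to our knowledge has not been analyzed.

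Existing routing theory does not settle the matter. When every hop makes a route strictly worse, path-vector protocols converge [2] to a unique state [3], in $\Theta(N^2)$ synchronous rounds in the worst case [4]. Every hop lowers the measure in GODDeS too, but those theorems concern nodes that select a route, and do not cover averaging. For BGP, two stable states imply that persistent oscillation is possible [5]. Its PSPACE-hardness [6] and its ability to simulate logic circuits [7] rest on preferences programmed into individual routers. In GODDeS every node runs the same arithmetic rule. Chen et al. [8] observed, for a related multi-path metric, that an extra link can reduce reliability. Their algorithm admits each node to the routing graph once, so the feedback studied here does not arise.

We prove three main results.

1. **Convergence (Proposition 2).** Outside a null set of drop probabilities, the routes freeze from every initial state, under synchronous or random updates. With maximum degree $m$, the synchronous freezing time is at most $(m+1)^N$ times a factor polynomial in $N$, $1/\theta$ and the logarithm of an inverse gap.
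2. **Exponential fluctuation (Proposition 4).** For a large constant degree $m$ and fixed $\theta\le m^{-2}$, the synchronous run from zero can need $2^{\Omega(N)}$ rounds. This includes the choice $\theta=\epsilon/m^2$ of [1], so the linear bound of [1, Prop. 6] fails for the printed algorithm.
3. **Unpredictability (Proposition 5).** In the same setting, with $\theta$ rational, it is PSPACE-hard to tell whether a given source eventually delivers all of its packets or less than one percent of them.

The closest precedents for the lower bounds concern symmetric Hopfield networks, which converge and yet simulate space-bounded computation [9]. Planar ones can converge exponentially slowly even though a stable state is easy to find [10]. Predicting an algorithm for an easy problem is also known to be hard for simplex pivoting [11]. We borrow the general idea of a counter that resets and reruns its lower-order part, together with the request/acknowledge discipline of asynchronous circuits. Those constructions do not transfer directly, because GODDeS has no negative weights and no fixed thresholds, and a node never reads a neighbor below it.

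Five sections follow. Section II defines the iteration and Section III proves convergence. Section IV realizes a class of circuits as networks, and Section V derives the lower bounds. Section VI lists the remaining questions.

## II. Background: The GODDeS Iteration

**Definition 1 (Network).** A network has a set $Q$ of $N$ nodes, a sink $s$, neighbor sets $\mathcal N(i)\subseteq Q\setminus\{i\}$ of size $m_i$, and success probabilities $p_{ij}=1-\lambda_{ij}\in[0,1]$. A link is *dead* if $p_{ij}=0$ and *live* otherwise. We assume that every node has a live path to $s$. The network is *symmetric* if every link has a reverse link with the same probability.

**Notation 1.** We fix $\theta\in(0,1)$ and put $\beta=1-\theta$. The measure of node $i$ is $x_i\in[0,1]$. A prime on a quantity denotes its value one step later.

**Definition 2 (Run).** Node $i\ne s$ *enables* the set $S_i=\{j\in\mathcal N(i):x_j>x_i\}$ and forwards each packet to a uniformly random member of it. At each step some set of nodes is updated simultaneously, by

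$$x_s'=\beta x_s+\theta,\qquad x_i'=\beta\Big(1-\frac{|S_i|}{m_i}\Big)x_i+\frac{\beta^2}{m_i}\sum_{j\in S_i}p_{ij}x_j. \tag{1}$$

The run is *synchronous* if every node is updated at every step. It is *random* if, for some $\pi>0$, each node is updated at each step with probability at least $\pi$ given the past. The routes *freeze* when the sets $S_i$ stop changing.

This is Algorithm 1 of [1] with the virtual nodes eliminated and the sink absorbing. The pseudo-code enables tied neighbors, while [1, Sec. V] disables them, as we do. A tie at zero has no effect on (1). Lemma 1 shows that generically no other tie occurs in a run from zero, and our lower bounds allow ties to be broken arbitrarily.

**Remark 1 (The Two Tests).** If $j$ is instead enabled when $\beta p_{ij}x_j>x_i$, the update becomes $x_i'=(\beta/m_i)\sum_j\max(x_i,\beta p_{ij}x_j)$. This is a contraction with a unique fixed point.

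Rule (1) behaves differently already on a symmetric triangle with $p_{1s}=1$, $p_{2s}=0.9$ and $p_{12}=0$. For $\theta<0.8$ it has the two fixed points

$$(x_1,x_2)=\beta^2\Big(\frac1{1+\theta},\,0.45\Big)\quad\text{and}\quad (x_1,x_2)=\beta^2\Big(0.5,\,\frac{0.9}{1+\theta}\Big).$$

In each, the lower node sends half of its packets into the dead link. Thus the limit depends on the initial state and need not be $\epsilon$-optimal.

**Definition 3 (Candidates & Rankings).** A *list* $\sigma$ is a sequence of distinct nodes beginning with $s$. Its *values* are defined recursively, starting from $v_s=1$. The *candidate* of a node $j\notin\sigma$ is

$$a_j=\frac{\beta^2\sum_{l\in\mathcal N(j)\cap\sigma}p_{jl}v_l}{\theta m_j+\beta\,|\mathcal N(j)\cap\sigma|}, \tag{2}$$

and in the extended list $\sigma j$ the value of $j$ is $v_j=a_j$. A *ranking* is a list whose values are positive and strictly decreasing.

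The candidate is the measure at which $j$ would rest if it enabled exactly its neighbors in $\sigma$.

**Proposition 1 (Greedy Fixed Point).** *Every network has a fixed point of (1). One can be computed with $O(E\log N)$ arithmetic operations, where $E$ is the number of links.*

*Proof.* As in Dijkstra's algorithm, keep the candidates in a heap and repeatedly append a node $l$ with the largest candidate. Live paths ensure that $v_l>0$. A remaining candidate $a_j$ changes only if $l\in\mathcal N(j)$. It then becomes a strict convex combination of its old value and $\beta p_{jl}v_l$, and so is less than $v_l$.

Hence the values are non-increasing along the list, and every node ends strictly below each of its earlier neighbors. At $x=v$, each node therefore enables exactly its earlier neighbors, and (2) is the fixed-point equation of (1). ∎

## III. Convergence of the Decentralized Updates

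**Definition 4 (Nondegeneracy).** A network is *nondegenerate* if, for every ranking, the positive candidates and the last value are pairwise distinct. Its *gap* $\Delta$ is the least distance between two of these numbers, or between one of them and $0$, minimized over all rankings.

**Lemma 1 (Genericity).** *Fix $\theta$, the neighbor sets and the set of dead links. For almost every choice of the live probabilities, the network is nondegenerate, and no run from zero has a tie at a positive measure. The same holds among symmetric choices.*

*Proof.* For a fixed list, the value or candidate of $j$ is a polynomial in the live probabilities. Each of its monomials is a product along a walk from $j$ to $s$. The same is true of $x_j(t)$ once the update sets and enabled sets before time $t$ are fixed.

A monomial determines $j$, even if $p_{il}$ and $p_{li}$ are identified: for $j\ne s$, it is the only node other than $s$ that meets an odd number of the monomial's links, counted with multiplicity. So nonzero polynomials belonging to different nodes are different. Each of the countably many forbidden equalities holds only on a null set. ∎

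For the rest of this section the network is nondegenerate, and

$$\eta=\frac{\theta\Delta}{4N},\qquad \tau=\Big\lceil\frac1\theta\ln\frac1\eta\Big\rceil .$$

Individual measures can rise and fall many times. We show that, as long as the top of the order is unchanged, the largest remaining measure first falls and then rises, up to a small tolerance.

**Definition 5 (Lock).** A ranking $\sigma=(i_1,\dots,i_k)$ is *locked* in state $x$ if $x_{i_1}>\dots>x_{i_k}>x_j$ for all $j\notin\sigma$, and $|x_{i_r}-v_{i_r}|\le r\eta$ for all $r\le k$.

Suppose that $\sigma$ is locked and $k<N$, and consider only nodes outside $\sigma$. Let $M$ be their largest measure, and call a node that attains it a *leader*. Put $\delta=(k+1)\eta\le\theta\Delta/4$.

Let $\hat a_j$ be (2) with the current measures in place of the values. Its coefficients sum to at most one, so $|\hat a_j-a_j|\le\delta-\eta$. Put $\alpha_j=\theta+\beta|\mathcal N(j)\cap\sigma|/m_j\in[\theta,1]$. In (1), the neighbors in $\sigma$ contribute $\alpha_j\hat a_j$, and the other terms have total weight at most $1-\alpha_j$. An updated node therefore satisfies

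$$\alpha_j\hat a_j\le x_j'\le(1-\alpha_j)M+\alpha_j\hat a_j, \tag{3}$$

with equality on the right if $j$ is a leader.

**Definition 6 (Zones & Secure States).** The *bands* are the disjoint intervals $[a-\delta,a+\delta]$, where $a$ is $0$ or a candidate. The *passages* are the components of the rest of $[0,\infty)$. Bands and passages are called *zones*, and the *current zone* is the one containing $M$. A node is *weak* if its candidate lies below the current zone. The state is *secure* if either

- the current zone is a passage and no leader is weak, or
- the current zone is a band and no weak node has its measure in that band.

**Lemma 2 (Motion of the Leader).** *While $\sigma$ remains locked, the following hold under any schedule.*

1. *If $M$ moves to a higher zone, the new state is secure.*
2. *A secure state is followed by a secure state in the same or a higher zone.*
3. *If $M$ stays in one band while every node is updated, the resulting state is secure.*
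4. *$M$ leaves the band of $a$ upward when a leader with candidate above $a$ is updated. It leaves the band of $0$ when any node with a positive candidate is updated.*
5. *$M$ cannot stay in one passage, in secure states, through $\tau$ steps that update a leader. Nor can it stay there, in insecure states, through $\tau$ successive periods in each of which every node is updated.*

*Proof.* *(Statement 1:)* A node $j$ that is weak for the new zone has $x_j'\le\max(M,\hat a_j)$. Both numbers lie below the new zone.

*(Statements 2 and 3:)* In a secure state, a leader $i$ is not weak, and $x_i'\ge\min(M,\hat a_i)$. So the zone does not fall. By Statement 1 we may assume that it is unchanged.

In a passage we have $M'\ge M$, while every weak node remains strictly below $M$ by (3). In the band of $a$, an updated weak node satisfies

$$x_j'\le(1-\alpha_j)(a+\delta)+\alpha_j(a-\Delta+\delta)\le a+\delta-\theta\Delta<a-\delta .$$

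This estimate does not use security, so it proves Statement 3 as well.

*(Statement 4:)* By (3), the updated leader reaches at least $a-\delta+\theta\Delta>a+\delta$. An updated node with a positive candidate reaches at least $\theta(\Delta-\delta)>\delta$.

*(Statement 5:)* In the secure case, let $a$ be the center of the next band above, and put $c=a-\delta+\eta$. Every leader has $\hat a_i\ge c$. So $c-M$ never increases, and it shrinks by a factor $\beta$ whenever a leader is updated.

In the insecure case, let $a$ be the center of the next band below, and put $c=a+\delta-\eta$. Now $M$ is always attained by a weak node, and weak nodes have $\hat a_j\le c$. So $M-c$ never increases, and it shrinks by a factor $\beta$ in each period.

In both cases the difference lies in $(\eta,1]$ inside the passage, whereas $\beta^\tau\le\eta$. ∎

**Lemma 3 (Number of Rankings).** *There are at most $\prod_{i\ne s}(m_i+1)$ rankings.*

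*Proof.* For $j\ne s$, let $c_j$ be the number of neighbors preceding $j$ if $j$ is in the ranking, and $0$ otherwise. In the first case $c_j\ge1$. We show that these numbers determine the ranking.

Given an initial segment, call a node $j$ outside it eligible if $c_j\ge1$ and exactly $c_j$ of its neighbors lie in the segment. The next node is eligible. Every eligible node occurs later in the ranking, with value equal to its present candidate. So the next node is the eligible node with the largest candidate. ∎

**Proposition 2 (Convergence).** *Consider a nondegenerate network, any $\theta\in(0,1)$ and any initial state in $[0,1]^Q$.*

1. *The synchronous run converges to a fixed point, and its routes freeze within $5N\tau\prod_{i\ne s}(m_i+1)$ steps.*
2. *Almost surely, a random run converges to a fixed point and its routes freeze.*

*Proof.* Suppose that a ranking of all $N$ nodes is locked. An update moves $x_{i_r}$ toward a number within $(r-1)\eta$ of $v_{i_r}$, so the tolerances are preserved. Consecutive values differ by at least $\Delta>2N\eta$, so the order is preserved too. Thus the routes are frozen, and $x_{i_r}\to v_{i_r}$ by induction on $r$. It remains to reach such a lock.

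*(Statement 1:)* From time $\tau$ on, $x_s\ge1-\eta>\beta\ge x_j$ for all $j\ne s$. So the ranking $(s)$ is locked permanently.

Let $I$ be a time interval on which an incomplete ranking $\sigma$ is locked. By Lemma 2(1,2), the zone is non-increasing while the state is insecure. Once the state is secure it stays secure, and the zone is non-decreasing. Each zone therefore receives at most one insecure visit and one secure visit. There are at most $N$ bands and $N$ passages. We bound the visits as follows.

- A visit to a passage lasts at most $\tau$ instants, by Lemma 2(5).
- An insecure visit to a band lasts one instant, by Lemma 2(3).
- A visit to the band of $0$ lasts one instant, by Lemma 2(4), since live paths guarantee a positive candidate.
- During a secure visit to the band of $a_j>0$, node $j$ is the only leader at every instant except possibly the last, by Lemma 2(4).

When $j$ is the only leader in its own band, $a_j-\delta\le x_j<x_{i_k}\le v_{i_k}+\delta$. Nondegeneracy then gives $a_j<v_{i_k}$. So $\sigma j$ is a ranking, and it is locked.

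Hence all but $2N\tau+2N\le4N\tau$ instants of $I$ are covered by intervals on which some $\sigma j$ is locked, with at most one interval for each $j$. Apply this decomposition recursively, starting from $(s)$. Each ranking appears at most once, so Lemma 3 gives the bound.

*(Statement 2:)* By the conditional Borel–Cantelli lemma, two facts hold almost surely. Every node is updated infinitely often. Also, a node that is a leader for a given ranking at infinitely many times is updated at infinitely many of those times. In particular, $(s)$ is eventually locked permanently.

Suppose that an incomplete ranking $\sigma$ is locked permanently. By Lemma 2(1,2), the zone and the security status are eventually constant. By Lemma 2(3–5), the state is then secure, the zone is the band of some $a_j>0$, and eventually $j$ is the only leader. So $\sigma j$ is eventually locked permanently. Induction on the length of the ranking completes the proof. ∎

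## IV. Modeling Circuits as Ad-hoc Networks

The recursion in Proposition 2 allows the lower part of the order to start afresh whenever the upper part changes. To show that this can really happen, we build logic gates out of nodes.

**Definition 7 (Circuit).** A *$d$-bounded circuit* is a finite set of gates. Each gate $y$ has an integer level $\ell(y)$ and two disjoint sets of other gates as *inputs*, its *masters* and its *guards*. Masters have level greater than $\ell(y)$, and guards have level at least $\ell(y)-d$. Each gate has at most $d$ inputs and is an input of at most $d$ gates.

There is a gate START with no inputs, and an initial set $Z_0$ that does not contain it. No gate of $Z_0$ has a master in $Z_0$. Every gate outside $Z_0$, except START, has an input in $Z_0$.

A master switches a gate off. A guard can only keep it off.

**Definition 8 (Orderly Execution).** Put $Z_1=Z_0\cup\{\text{START}\}$. Given $Z_n$, let $F$ be the set of its gates that have a master in $Z_n$, and put $H=Z_n\setminus F$. Let $U$ be the set of gates outside $H$ with no input in $H$. Then $Z_{n+1}=H\cup U$. The execution is *orderly* if at every step:

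- (O1) every gate of $F$ has a master in $H$;
- (O2) no gate of $U$ is an input of a gate of $U$;
- (O3) every gate of $U$ that is a master of a gate of $H$ has all gates of $F$ among its inputs.

**Notation 2.** The integer $K$ is sufficiently large in terms of $d$ alone. We put $m=K^5$, assume $\theta\le m^{-2}$, and write $T(D)=\lceil200(1/\theta+3D)\rceil+m$.

**Definition 9 (Network of a Circuit).** Each gate $y$ becomes a node with scale $h_y=h\,8^{\ell(y)}$, where $h>0$ is chosen below. All links are symmetric. We add three kinds of nodes.

*Relays.* A relay from $j$ to $y$ with gain $g$ is a node of degree two. It has a link to $j$ with probability $2gh_y/(\beta^2h_j)$, and a dead link to $y$. From each input of $y$ we place $K^4$ *small* relays to $y$, with gains in $[1/K,2/K]$. From each master we also place $K^2$ *large* relays, with gains in $[1.2,1.3]$. The level conditions make all these probabilities at most $1/2$.

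*Feeders.* A tree rooted at the sink has a separate leaf $f_y$ for each gate, and link probabilities in $[1/2,1]$. It has three branches:

- a complete binary tree, of depth $D_0$ from the sink, for the gates of $Z_0$;
- a path of length $T_0=T(D_0)$ followed by a binary tree, of total depth $D_1$, for the other gates except START;
- a path of length $T_1=T(D_1)$ for START.

Gate $y$ is joined to $f_y$ by a link of probability $p_y$. Let $v_{f_y}$ be the resting measure of $f_y$ when each tree node enables only its parent. We choose $p_y$ so that

$$e_y^\infty:=\beta^2p_yv_{f_y}/h_y\in[0.995,1],$$

and we take $h$ small enough that every $p_y\le1/2$.

*Padding.* Pendant nodes, with link probabilities in $(0,1/2]$, bring the degree of every gate to exactly $m$.

A circuit with $G$ gates gives a network of maximum degree $m$ with $O_d(G+1/\theta)$ nodes. In the rest of this section the run is synchronous, starts from zero, and breaks ties arbitrarily. We use the normalized quantities

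$$u_y=x_y/h_y,\qquad e_y=\beta^2p_yx_{f_y}/h_y,\qquad w=x_r/h_y\ \text{ for a relay $r$ to $y$}.$$

**Lemma 4 (Gate Dynamics).**

1. *We have $e_y(t)=e_y^\infty\Phi_y(t)$, where $\Phi_y$ increases to $1$ and is the same for all $y\in Z_0$. If $f_y$ has depth $D$, then $e_y(t)=0$ for $t\le D$, and $e_y(t)\ge0.99$ for $t\ge T(D)-m$.*
2. *If $y$ enables $k$ of the relays to it, then*
$$u_y'=u_y+\frac{e_y-\kappa u_y}{m},\qquad \kappa=\theta m+\beta(1+k)\in\Big[1+k,\ 1+k+\frac1m\Big]. \tag{4}$$
*Moreover $u_y\le e_y\le1$ and $\frac56u_y\le u_y'\le u_y+1/m$. If $k=0$, then $u_y'\ge u_y$.*
3. *A relay from $j$ to $y$ satisfies $g(u_j-1/m)\le w\le3gu_j$. If $w<u_y$, then $w'=gu_j$.*

*Proof.* Extend the parent relation of the tree as follows. The parent of a gate is its feeder, that of a relay from $j$ is $j$, and that of a pendant node is its gate. We prove the statements by induction on time, together with the claim that every node is strictly below its parent unless both are zero. Ties at zero do not affect (1). So, given the claim, each node is updated as if it enabled its parent and none of its children.

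*(Statement 1:)* Divide the measure of each tree node by its resting measure. The result obeys $\Phi_i'=(1-\alpha)\Phi_i+\alpha\Phi_{\text{parent}}$, with $\alpha=\theta+\beta/m_i\ge1/3$. At the sink it equals $1-\beta^t$.

At depth $D$, it is therefore the distribution function of a sum of $D+1$ independent positive geometric variables, with total mean at most $1/\theta+3D$. Markov's inequality gives $\Phi\ge0.995$ from time $T(D)-m$ on, and $0.995^2>0.99$. The paths to the feeders of $Z_0$ all have the same degrees. Finally, $\Phi_i\le\Phi_{\text{parent}}$ and resting measures decrease strictly down the tree, which gives the claim for tree nodes.

*(Statement 2:)* Equation (4) is (1) in normalized form. Since $k\le d(K^4+K^2)$, we have $\kappa/m\le1/6$, which bounds $u_y'$ from below. Let $\kappa_0\ge1$ be the value of $\kappa$ at $k=0$. Since $e_y$ is non-decreasing, (4) preserves the inequality $u_y\le e_y/\kappa_0$. This gives the remaining assertions. It also gives $x_y\le\beta^2p_yx_{f_y}$, which is the claim for gates.

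*(Statement 3:)* We have $w'=gu_j$ if the relay enables $y$, and $w'=gu_j+\beta w/2$ otherwise. Thus

$$g(u_j'-1/m)\le gu_j\le w'\le\tfrac52gu_j\le3gu_j'.$$

The link probability is at most $1/2$, so this gives $x_r'\le\frac34x_j'$. A pendant node at $j$ has new measure at most $x_j/2\le\frac35x_j'$. This completes the induction. ∎

Call a gate *on* if $u_y\ge1/50$, *off* if $u_y\le2K^{-4}$, and *fed* if $e_y\ge0.99$.

**Lemma 5 (Switching Rules).**

- *(R1) If $y$ is off and some input has $u_j\ge K^{-2}$, then $y$ is off at the next step.*
- *(R2) If $y$ is on and all large relays to it have $w<u_y$, then $k=0$, so $u_y$ does not decrease. The condition on the relays holds if all masters of $y$ are off.*
- *(R3) Let $y$ be fed, with $u_y\le0.08$. If $k=0$, or if all inputs of $y$ are off, then $u_y'\ge u_y+0.9/m$.*
- *(R4) If $u_y\le2K^{-2}$ and some input stays on, then $y$ is off within $K^2$ steps and stays off.*
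- *(R5) If a master keeps $u_j\ge0.9$, then $y$ enables all large relays from $j$, and eventually $y$ is off and stays off.*

*Proof.* (R1) The small relays from $j$ have $w\ge K^{-1}(K^{-2}-K^{-5})>u_y$, so $\kappa\ge K^4$. By (4), $u_y'$ is a convex combination of $u_y$ and $e_y/\kappa\le K^{-4}$.

(R2) Small relays always have $w\le6/K<1/50$. Large relays from an off gate have $w\le8K^{-4}$.

(R3) Every enabled relay has $w\ge u_y$. If all inputs are off, summing over the relays gives

$$ku_y\le d\,(K^2\cdot8K^{-4}+K^4\cdot12K^{-5})\le0.001 .$$

In both cases $\kappa u_y\le0.09$, and (4) applies.

(R4) The small relays from the on input have $w\ge1/(100K)>u_y$. Hence $\kappa\ge K^4$ and $u_y'-K^{-4}\le(1-1/K)(u_y-K^{-4})$.

(R5) The large relays have $w\ge1.2(0.9-1/m)>1$, so $\kappa\ge K^2$. Eventually $u_y\le2K^{-2}$, and (R4) applies. ∎

A time *represents* a set $Z$ if the gates of $Z$ are on and all other gates are off.

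**Proposition 3 (Simulation).** *If the execution is orderly, there are times $t_1<t_2<\cdots$ such that $t_n$ represents $Z_n$. If $F=U=\varnothing$ at step $n$, then every time after $t_n$ represents $Z_n$, and eventually $u_y\ge0.9$ for all $y\in Z_n$.*

*Proof.* *(Induction Basis)* Up to time $T_0$, the gates outside $Z_0$ are zero. By induction on time, the gates of $Z_0$ satisfy $u_y=e_y^\infty\bar u$ for a common number $\bar u$. Indeed, their large relays are zero and their small relays are at most $6\bar u/K$, so $k=0$ whenever $\bar u>0$. These gates are fed during the last $m$ steps before $T_0$, so (4) gives $u_y(T_0)>1/2$.

START has no relays to it, so it eventually comes on. Let $t_1>T_1$ be the first such time. Between $T_0$ and $t_1$, the large relays to $Z_0$ have $w<0.08$. By (R1) and (R2), the gates of $Z_0$ stay above $1/2$, and the other gates except START stay off. So $t_1$ represents $Z_1$. From then on, every gate except possibly START is fed.

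*(Inductive Step)* Let $t_n$ represent $Z_n$. By (O1), the gates are partitioned into $H$, $F$, $U$ and a remainder $L$. Let $U^*$ be the set of gates of $U$ that are masters of gates of $H$. The definitions give three facts:

- every gate of $L$ has an input in $H$;
- the masters of gates of $H$ lie in $L\cup U^*$;
- the inputs of gates of $U$ lie in $L\cup F$, by (O2).

Let $t^*\ge t_n$ be the first time at which every gate of $F$ has $u<K^{-2}$. Up to and including $t^*$, the gates of $H$ stay on and those of $L\cup U^*$ stay off. This follows by induction from (R1), (R2) and (O3).

If $t^*$ were infinite, the gates of $H$ would have $k=0$ forever, and would tend to $e_y^\infty/\kappa_0>0.9$. By (O1) and (R5), every gate of $F$ would then go off, a contradiction. So $t^*$ is finite.

Now consider the times $t^*+t$ with $0\le t\le\lfloor m/40\rfloor$. We claim that $L$ stays off, that $H$ stays on, and that all large relays to $H$ stay below their gates. By (R1) and (R2), only a large relay from some $j\in U^*$ to some $y\in H$ needs attention. At $t=0$ it is below $y$, because $j$ is off. If the claim holds through $t$, then Lemma 4(2,3) and (R3) give

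$$w(t^*+t+1)=g\,u_j(t^*+t)\le1.3\Big(2K^{-4}+\frac tm\Big)<\frac1{50}+\frac{0.9\,t}{m}\le u_y(t^*+t+1).$$

The strict inequality holds because $0.4\,t/m\le0.01$. This proves the claim.

By (O1) and (R4), all gates of $F$ are off from time $t^*+K^2$ on. All inputs of gates of $U$ are then off. By (R2) and (R3), these gates are on at time $t_{n+1}:=t^*+\lfloor m/40\rfloor$, since

$$0.9\,(1/40-K^{-3}-1/m)>1/50 .$$

So $t_{n+1}$ represents $Z_{n+1}$.

Finally, if $F=U=\varnothing$, then (R1) and (R2) apply forever, and the gates of $H$ tend to $e_y^\infty/\kappa_0>0.9$. ∎

## V. Complexity of Route Convergence

Deciding the truth of a quantified Boolean formula in prenex 3-CNF is PSPACE-complete [12]. We allow clauses with fewer than three literals, and may assume that each variable occurs in at most five clauses. To arrange this, replace its occurrences by fresh innermost existential variables, tied to it by a chain of equivalences.

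**Definition 10 (Circuit of a Formula).** The circuit is a stack of modules numbered from $0$. Module $0$ is the *base*. Above it comes one module for each clause, and then one for each quantifier, innermost first. The *child* of module $r$ is module $r-1$, and we mark the child's gates with a superscript minus.

Each module has two gates $W_0,W_1$ and some *exits*, each of which has an output bit. The masters of $W_b$ are the exits with output $b$.

A clause module has one *call*, $i=1$. A quantifier module has two calls, $i=1,2$, which assign its variable the values $0$ and $1$. We put $c=1$ for a universal quantifier and $c=0$ for an existential one. Call $i$ has three gates $A_i,P_i,C_i$.

Let $\mathcal R$ be the set of $P$ gates of the module directly above. For the top module, $\mathcal R=\{\text{HOLD}\}$, where HOLD is a gate whose only input is the master START. The remaining inputs are as follows.

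| Gate | Masters | Guards |
|---|---|---|
| $A_i$ | $P_i,\ C_i$ | none |
| $P_1$ | $\mathcal R,\ C_1$ | none |
| $P_2$ | $\mathcal R,\ C_2$ | $A_1,\ P_1,\ W_c^-$, all exits of the module |
| $C_i$ | $\mathcal R$ | $A_i$, all $C$ gates and exits of the child |
| exit of type $(i,v)$ | $\mathcal R$ | $A_i,\ P_i,\ W_v^-$, the other exits of the module |

The exits depend on the kind of module.

- The base has no calls. Its single exit has output $1$, masters $\mathcal R$ and no guards.
- A quantifier module has an exit of type $(1,1-c)$ with output $1-c$, and an exit of type $(2,c)$ with output $c$.
- A clause module has an exit of type $(1,0)$ with output $0$. For each assignment to the variables of the clause, it also has an exit of type $(1,1)$, whose output is the truth value of the clause. This exit has one further guard for each variable, taken from that variable's module: $A_2$ if the assigned value is $1$, and $C_2$ if it is $0$.

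In module $r$, the $A$ and $W$ gates have level $3r$, the $P$ gates and exits have level $3r+1$, and the $C$ gates have level $3r+2$. HOLD and START take the next two levels above the top module. Guards are then at most four levels below their gates, and the circuit is $d$-bounded for an absolute constant $d$. This fixes $K$ and $m$.

We name three conditions of a module by the gates that are on, meaning that they belong to the current set $Z_n$.

- *Cleared:* exactly the $A$ gates and both $W$ gates.
- *Waiting in call $i$:* exactly $C_1$, both $W$ gates and, in a quantifier module, $A_2$ if $i=1$ or $C_2$ if $i=2$.
- *Finished with value $b$:* as in a waiting module, except that one exit with output $b$ is on and $W_b$ is off. In the finished base, exactly the exit and $W_0$ are on.

In $Z_0$, the gate HOLD is on, the top module is cleared, and every other module is finished with any admissible value.

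**Lemma 6 (Evaluation).** *The execution is orderly, and it reaches a step with $F=U=\varnothing$. At that step, $W_1$ of the top module is off if and only if the formula is true. If the formula has $n$ universal quantifiers and no clauses, the base is cleared and then finished $2^n$ times.*

*Proof.* The table gives the following facts about gates that are off.

- In a finished module, each has an on input within that module.
- The same holds in a cleared module, except for its *entry gate*. This is $P_1$, or the exit in the case of the base.
- In a waiting module, each has an on input, provided that both $W^-$ gates are on.

In particular, $Z_0$ satisfies Definition 7. These facts also show that the modules not mentioned in a step below do not change during it.

We prove the following by induction on $r$. Suppose that the entry gate of a cleared module $r$ has just come on, HOLD is off, all lower modules are finished, and all higher modules are waiting. Then orderly steps lead to a step with $F=\{W_b\}$, after which modules $0,\dots,r$ are finished. Here $b$ is the truth value of the subformula of module $r$, under the assignment given by the waiting modules.

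For the base, the entry gate is the exit, and the next step has $F=\{W_1\}$. For $r\ge1$, suppose that $P_i$ has just come on. Call $i$ proceeds in three stages.

*(a) Clearing the child.* The set $F$ consists of $A_i$ and those $C$ gates and exits of the child that are on. They all have the master $P_i\in H$. The set $U$ consists of $C_i$ and those $A$ and $W$ gates of the child that were off.

No other gate is released. The child's remaining off gates are held by $P_i$. If $i=1$, the module's other off gates are held by $P_1$ or $A_2$. If $i=2$, they are held by $C_1$, $P_2$ or $W^-_{1-c}$, and the last of these is on because the child finished with value $c$.

No gate of $U$ is an input of another. Among them only $C_i$ is a master of any gate, and all of $F$ guards it. So the step is orderly.

*(b) Starting the child.* Next $F=\{P_i\}$, with master $C_i\in H$. The module is now waiting. The set $U$ consists of the child's entry gate, which has $P_i$ as an input. This step is orderly, and the induction hypothesis applies to the child.

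*(c) Reading the answer.* Eventually $F=\{W_v^-\}$, where $v$ is the child's value, and the child's exit is a master in $H$. The set $U$ is a single gate:

- in a quantifier module with $v=c$, it is $P_2$ if $i=1$, and the exit of type $(2,c)$ if $i=2$;
- in a quantifier module with $v=1-c$, it is the exit of type $(1,1-c)$;
- in a clause module, it is the exit of type $(1,0)$ if $v=0$, and the exit for the current assignment if $v=1$.

This gate has $W_v^-$ as an input, so the step is orderly. If it is $P_2$, the second call begins. Otherwise it is an exit with the correct output $b$, and the next step has $F=\{W_b\}$. This completes the induction.

The first step of the execution has $F=\{\text{HOLD}\}$ and releases the entry gate of the top module. When $W_b$ of the top module goes off, $U$ is empty. Both steps are orderly, and afterwards $F=U=\varnothing$. With only universal quantifiers and no clauses, every value is $1$, so every quantifier module always makes both calls. ∎

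**Proposition 4 (Exponential Route Fluctuation).** *There are absolute constants $m$ and $C$ such that the following hold for all $0<\theta\le m^{-2}$ and $n\ge1$.*

1. *There is a symmetric network with maximum degree $m$ and $N\le C(n+1/\theta)$ nodes in which one link changes status at least $2^n$ times during the synchronous run from zero, however ties are broken.*
2. *The same is true for all link probabilities sufficiently close to those of this network. In particular, it holds on a set of positive measure, and with no dead links.*
3. *For fixed rational $\theta$, the network can be chosen nondegenerate, with rational probabilities of $\mathrm{poly}(N)$ bits.*

*Proof.* *(Statement 1:)* Apply Proposition 3 to the formula with $n$ universal quantifiers and no clauses. Fix a large relay from the exit of the base to its gate $W_1$. By Lemma 4(3), this relay is strictly below $W_1$ at a time representing a cleared base, and strictly above it at a time representing a finished base. By Lemma 6, these two situations alternate, each occurring $2^n$ times.

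*(Statement 2:)* Suppose not. Then there are probability vectors converging to ours, each with a run in which the link changes status fewer than $2^n$ times. Pass to a diagonal subsequence along which the enabled sets at each fixed time are eventually constant.

The measures then converge, at each time, to those of a run of our network with some choice of tie-breaking. In that run, finitely many strict inequalities witness $2^n$ changes. They hold in all sufficiently late runs of the subsequence, a contradiction.

*(Statement 3:)* Choose the tree and padding probabilities, the gains and the numbers $e_y^\infty$ at the midpoints of their ranges. For a suitable $h$, all probabilities are then rationals of polynomial length. Each $e_y^\infty$ is proportional to a product of at most $N$ link probabilities. So Definition 9 remains satisfied if every live probability is multiplied by its own factor from $[1-1/(1000N),1]$.

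By the proof of Lemma 1, the degenerate choices lie in the zero set of a product of at most $N^{N+2}$ nonzero polynomials, each of degree at most $N$. A nonzero polynomial cannot vanish on a product grid with more points per coordinate than its degree. Hence an equally spaced grid with $N^{N+3}+1$ points per coordinate contains a nondegenerate choice, and its coordinates have polynomial length. ∎

**Remark 2 (Tightness).** For rational data, (2) expresses each candidate as a rational whose length is polynomial in the input length. So $\log(1/\Delta)$ is polynomial as well. Fix a rational $\theta\le m^{-2}$ and a sufficiently large polynomial bound on the bit length. By Propositions 2 and 4, the worst synchronous freezing time over nondegenerate networks with at most $N$ nodes and degree at most $m$ is $2^{\Theta(N)}$.

The *delivery probability* of a node at time $t$ is the probability that a packet from it reaches the sink when the sets $S_i(t)$ are held fixed.

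**Proposition 5 (Hardness of Prediction).** *Fix a rational $0<\theta\le m^{-2}$. The input is a symmetric network with maximum degree $m$ and rational probabilities, together with a node $o$ that has a lossless path to the sink. For the synchronous run from zero, with any tie-breaking, it is PSPACE-hard to distinguish between the following cases:*

1. *the delivery probability of $o$ equals $1$ at all sufficiently large times;*
2. *it is below $1/100$ at all sufficiently large times.*

*Proof.* Build the network of the given formula, and let $W$ be the gate $W_1$ of the top module. Add a gate $o$ whose only input is the master $W$. Feed it through a new lossless path from the sink and a lossless final link. Put $h_o=\beta^2v_{f_o}$, so that $e_o^\infty=1$.

Each node on the new path multiplies the resting measure by at most $\beta^2$. So a path of polynomial length achieves $h_o\le h_W/8$, and the relays to $o$ can be built as in Definition 9. They replace pendant nodes of $W$, and $o$ is padded to degree $m$. The proofs of Lemmas 4 and 5 apply to the enlarged network. The new relays, like pendant nodes, never affect the measure of $W$, so Proposition 3 still holds for the original gates. The construction takes polynomial time.

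If the formula is true, $W$ is eventually off permanently. By (R3) and (R2), the gate $o$ comes on and thereafter enables no relay. Its packets all follow the lossless path.

If the formula is false, eventually $u_W\ge0.9$ permanently. By (R5), the gate $o$ enables at least $K^2$ dead links, and its feeder is its only enabled live link. Its delivery probability is at most $1/(1+K^2)<1/100$. ∎

## VI. Conclusions & Future Work

The printed GODDeS rule lacks monotonicity and uniqueness, yet on almost every network it converges under synchronous or random updates. In the worst case it takes exponentially long. A stable routing can be computed with a near-linear number of operations, but the outcome of the protocol's own synchronous run is PSPACE-hard to predict. Including the factor $\beta p_{ij}$ in the forwarding test turns the update into a contraction (Remark 1), so an implementation should use that test.

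The following questions remain open.

1. The degree constant $m$ is very large, and we have not optimized it. What is the smallest degree that permits exponential fluctuation?
2. The construction uses dead or nearly dead links, and exponentially small measures. Is the freezing time polynomial when all drop probabilities are at most $1/2$?
3. The lower bounds concern synchronous runs. How long does freezing take when one uniformly random node is updated at each step?
4. For unbounded degree, Lemma 3 allows $2^{O(N\log N)}$ rankings. Can a single run lock $2^{\Omega(N\log N)}$ of them?
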